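# Growth-Optimal Portfolios under Rolling Risk Limits Computed from the Exact Loss Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the long-term growth rate in incomplete Itô markets under a value-at-risk (VaR) or tail-value-at-risk (TVaR) limit imposed at every instant over a rolling window. Risk is computed from the exact conditional law of the log-return, with neither the portfolio nor the market coefficients frozen.

For TVaR, in every stationary ergodic market with square-integrable Sharpe ratio, an almost surely optimal policy exists and is asymptotically unique. It is the projection of the Merton portfolio onto a convex set of stationary processes.

For both VaR and TVaR, we determine the optimal excess growth rate, up to a factor depending only on the confidence level, from the Sharpe ratio accumulated over a window. An explicit scaling of the Merton portfolio attains this order. The upper bound requires either that losses be measured at their worst point in the window, or that the window Sharpe ratio stay below an explicit threshold. The usual frozen model can overstate or understate the attainable excess growth by an arbitrarily large factor.

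**AMS Classification:** 91G10, 91G70, 60G44, 93E20.

## 1. Introduction

An investor who maximizes the growth rate
$$\liminf_{t\to\infty}\tfrac1t\log X(t)$$
of her wealth $X$ accepts large losses along the way. Institutions restrain such an investor with a limit: at each time $t$, the VaR or TVaR of the loss over $[t,t+\tau]$ must stay below a given level.

Taken literally, this constraint is hard to work with. The loss depends on future trades and future market conditions, and each trade enters a continuum of overlapping windows. The standard remedy is to freeze the portfolio and the market coefficients at their time-$t$ values. The loss is then log-normal, and the limit restricts only the current position. In this paper we keep the constraint as stated.

### Existing research

Basak and Shapiro [4] impose a VaR limit on the exact law of wealth at a single date. Wei and Xu [20] control the risk of the terminal log-return in a growth problem, and Hu, Pesenti and Shi [10] treat a terminal TVaR limit in incomplete markets. Shi and Werker [17] and Chen, Nguyen and Stadje [6] allow finitely many non-overlapping windows. Uziel and El-Yaniv [19] constrain the long-run average of a one-period TVaR in discrete time. Pathwise drawdown limits are studied in [9, 11].

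The frozen model of a continuously enforced limit is due to Cuoco, He and Isaenko [7] and Yiu [21]; see also [2, 13, 15]. Our starting point is the paper of Pirvu and Žitković [14], who solve the frozen growth problem for random ergodic coefficients. Their optimal portfolio is a pointwise projection of the Merton portfolio, and their optimal rate is an average of a function of the instantaneous Sharpe ratio. They also show that a limit in dollars is asymptotically a limit of zero loss.

In a remark in their Section 2.6.1, they observe that freezing the coefficients typically underestimates risk. They report finding no interesting case in which the exact distribution can be used instead. We know of no earlier solution with overlapping windows and random coefficients, even up to constant factors.

### Our contributions

We unfreeze both the coefficients and the portfolio.

First, we identify the optimal policy under a TVaR limit on log-returns, in any stationary ergodic market with square-integrable Sharpe ratio. It is again a projection of the Merton portfolio, but the projection is taken once, in a Hilbert space of stationary processes. It is almost surely optimal against all admissible policies, stationary or not.

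Second, we find the size of the optimal excess growth rate under VaR and TVaR limits. Let $d$ be the limit, and let $\Lambda^2$ be the integral of the squared Sharpe ratio over a window. For a fixed confidence level, the rate is comparable to the long-run average of
$$\tfrac1\tau\min\{\Lambda^2,\ d\Lambda+d\Lambda^2\}.$$
Stationarity is not needed here. For losses measured at the end of the window, the upper bound assumes that $\Lambda$ is bounded by an explicit constant, and some such assumption is necessary. The two bounds differ by a factor of order $\log(1/\alpha)$, where $\alpha$ is the tail probability. No formula based only on the law of the Sharpe-ratio process can do better.

Third, we compare the exact and frozen problems. Their optimal excess growth rates can differ by an unbounded factor in either direction. Even with constant coefficients and a moderate Sharpe ratio, constant proportions are strictly suboptimal whenever the TVaR limit binds.

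We do not obtain the projection in closed form. For VaR, which is not convex, we prove optimality only up to constants.

### Organization of the paper and some remarks on notation

Section 2 describes the model, Section 3 states the results, and Section 4 proves the theorems. Two propositions are proved in the Appendix.

We write $\mathbb E_T$ and $\mathbb P_T$ for conditioning on $\mathcal F_T$, and $N$ for the standard normal distribution function. Processes equal $dt\otimes d\mathbb P$-a.e. are identified. Three standard facts are used repeatedly.

- **(F1)** If $M$ is a continuous local martingale and $\eta>0$, then $\sup_t(M(t)-\eta\langle M\rangle(t))<\infty$ a.s.
- **(F2)** Averages of martingale differences with bounded second moments tend to zero a.s.
- **(F3)** (Energy inequality; see [8, 12].) Let $B$ be continuous, adapted and increasing. If $\mathbb E_S[B(U)-B(S)]\le c$ for all stopping times $S\in[T,U]$, then $\mathbb E_T[(B(U)-B(T))^k]\le k!\,c^k$ for $k\in\mathbb N$.

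## 2. Model Description and Problem Formulation

### 2.1. The financial market

The filtration $(\mathcal F_t)$ satisfies the usual conditions and carries an $m$-dimensional Brownian motion $W$, which need not generate it. There is a bond with interest rate $r>0$, and there are $n$ stocks with
$$dS_i(t)=S_i(t)\Big((r+\mu_i(t))\,dt+\sum_{j}\sigma_{ij}(t)\,dW_j(t)\Big).$$
The coefficients are progressively measurable with the usual local integrability, and $\sigma$ has independent rows. The *Merton proportion* is $\zeta_M=(\sigma\sigma^T)^{-1}\mu$. Set
$$\lambda=\sigma^T\zeta_M,\qquad A(t)=\int_0^t|\lambda(s)|^2ds,\qquad \Lambda(t)=\sqrt{A(t+\tau)-A(t)},$$
where $\tau>0$ is fixed and $A$ is assumed finite. Thus $|\lambda|$ is the instantaneous Sharpe ratio. We call $\Lambda$ the *window Sharpe ratio*. Note that $\Lambda(t)$ is in general known only at time $t+\tau$.

### 2.2. Trading strategies and wealth

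We describe portfolio proportions $\zeta$ by their exposure $v=\sigma^T\zeta$. A *policy* is a progressively measurable, locally square-integrable process $v$ with $v(t)\in\operatorname{Range}\sigma(t)^T$. Its wealth is $X(t)=X(0)e^{rt+Y^v(t)}$, where
$$Y^v(t)=\int_0^t\big(v\cdot\lambda-\tfrac12|v|^2\big)\,ds+\int_0^tv\cdot dW .$$
We omit the superscript when the policy is clear. The Merton portfolio is $v=\lambda$.

### 2.3. The ergodic assumption

The following assumption is needed only for the projection theorem.

**Assumption 2.1.** The filtration, the coefficients and $W$ are indexed by $\mathbb R$. There is a jointly measurable, measure-preserving, ergodic flow $(\theta_t)_{t\in\mathbb R}$ on $\Omega$ such that $\mathcal F_t=\theta_t^{-1}\mathcal F_0$ and
$$(\mu,\sigma)(t)=(\mu,\sigma)(0)\circ\theta_t,\qquad (W(t)-W(s))\circ\theta_u=W(t+u)-W(s+u).$$
Moreover, $\mathbb E|\lambda(0)|^2<\infty$.

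The stationary version of the stochastic-volatility model in [14] is an example. No Markov property is required.

Under this assumption, let $\mathcal H$ be the Hilbert space of all $w\in L^2(\mathcal F_0;\mathbb R^m)$ with $w\in\operatorname{Range}\sigma(0)^T$. Each $w\in\mathcal H$ defines a *stationary policy* $w(t)=w\circ\theta_t$.

### 2.4. Portfolio constraints

The *terminal loss* and the *running loss* over the window starting at $t$ are
$$L(t)=Y(t)-Y(t+\tau),\qquad \bar L(t)=Y(t)-\min_{[t,t+\tau]}Y .$$
The second corresponds to liquidation at the worst moment, as in the intra-horizon VaR of [5].

Fix $\alpha\in(0,\frac12)$ and put $z=-N^{-1}(\alpha)$. For a random variable $\xi$, define
$$\mathrm{VaR}^u_t(\xi)=\inf\{c:\mathbb P_t[\xi>c]\le u\},\qquad \mathrm{VaR}_t=\mathrm{VaR}_t^\alpha,$$
$$\mathrm{TVaR}_t(\xi)=\frac1\alpha\int_0^\alpha \mathrm{VaR}_t^u(\xi)\,du=\inf_c\Big\{c+\frac1\alpha\mathbb E_t(\xi-c)^+\Big\}.\tag{2.1}$$
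The last equality is from [16]. TVaR is monotone and convex, and it dominates both $\mathrm{VaR}_t$ and $\mathbb E_t$. For integrable variables,
$$|\mathrm{TVaR}_t(\xi)-\mathrm{TVaR}_t(\xi')|\le\alpha^{-1}\mathbb E_t|\xi-\xi'|.\tag{2.2}$$

**Definition 2.2.** Fix $d>0$. The class $\mathcal A_V$ consists of the policies with $\mathrm{VaR}_t(L(t))\le d$ a.s. for every $t\ge0$. The class $\mathcal A_T$ is defined in the same way with TVaR. Replacing $L$ by $\bar L$ gives $\bar{\mathcal A}_V$ and $\bar{\mathcal A}_T$. These limits are *relative*. The corresponding *absolute* limits replace $d$ by
$$r\tau-\log\big[(1-a/X(t))^+\big],\qquad a>0.$$

Among the four relative classes, $\bar{\mathcal A}_T$ is the smallest and $\mathcal A_V$ the largest. For $d=r\tau-\log(1-a)$, membership in $\mathcal A_V$ means
$$\mathbb P_t[X(t+\tau)<(1-a)X(t)]\le\alpha .$$
The absolute VaR limit means $\mathbb P_t[X(t)-X(t+\tau)>a]\le\alpha$.

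We apply TVaR to log-returns, as in [20]. By Jensen's inequality, a relative TVaR limit on simple returns defines a class between $\mathcal A_T$ and $\mathcal A_V$. Theorem 3.2 therefore covers it too.

### 2.5. The optimization problem

Within each class we seek to maximize, almost surely,
$$g(v)=\liminf_{t\to\infty}\frac{\log X(t)}t=r+\liminf_{t\to\infty}\frac{Y^v(t)}t .$$

## 3. Main results

**Theorem 3.1 (The optimal policy).** *Let Assumption 2.1 hold, and let $\mathcal A$ be $\mathcal A_T$ or $\bar{\mathcal A}_T$. The set $\mathcal C$ of those $w\in\mathcal H$ whose stationary policy lies in $\mathcal A$ is nonempty, closed, bounded and convex. Let $\hat w$ be the projection of $\lambda(0)$ onto $\mathcal C$, and let $\hat v(t)=\hat w\circ\theta_t$. Then*
$$\lim_{t\to\infty}\frac{Y^{\hat v}(t)}t=\tfrac12\mathbb E|\lambda(0)|^2-\tfrac12\mathbb E|\lambda(0)-\hat w|^2\quad\text{a.s.},\tag{3.1}$$
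*and every $v\in\mathcal A$ satisfies*
$$\limsup_{t\to\infty}\frac1t\Big(Y^v(t)-Y^{\hat v}(t)+\frac14\int_0^t|v-\hat v|^2ds\Big)\le0\quad\text{a.s.}\tag{3.2}$$
*In particular, $\hat v$ is optimal, and $\frac1t\int_0^t|v-\hat v|^2ds\to0$ a.s. for every optimal $v$.*

For the next theorem, define
$$\delta_d(s)=\min\{1,\ d+d/s\},\qquad \Psi_d(s)=s^2\delta_d(s),\qquad \ell=\log(3e/\alpha),$$
with $\delta_d(0)=1$. Let $\underline Z$ and $\overline Z$ be the lower and upper limits, as $t\to\infty$, of
$$\frac1{t\tau}\int_0^t\Psi_d(\Lambda(u))\,du.$$
When they agree, we write $Z$. Under Assumption 2.1, $Z=\mathbb E[\Psi_d(\Lambda(0))]/\tau$.

**Theorem 3.2 (The size of the growth rate).** *Consider any market as in Section 2.1.*

1. *Let $\varepsilon=\min(d,1)/(4\ell)$ and*
$$\beta(t)=\mathbb E_t\big[\delta_\varepsilon(\Lambda(k\tau))\big],\qquad k\tau\le t<(k+1)\tau.\tag{3.3}$$
*The policy $\beta\lambda$, whose portfolio proportions are $\beta\zeta_M$, lies in all four classes, and*
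$$g(\beta\lambda)\ge r+\frac{\underline Z}{32\,\ell}\quad\text{a.s.}$$

2. *Every $v\in\bar{\mathcal A}_V$ satisfies $\limsup_{t}Y^v(t)/t\le60\,\overline Z$ a.s.*

3. *If $\Lambda(t)\le z-\sqrt2$ for all $t$, a.s., then every $v\in\mathcal A_V$ satisfies $\limsup_tY^v(t)/t\le1350\,\overline Z$ a.s.*

**Theorem 3.3 (Absolute limits).** *Fix one of the four types of limit. A policy obeying the relative limit $d=r\tau$ obeys every absolute limit. Conversely, a wealth process obeying an absolute limit is dominated by one, with larger initial capital, obeying the relative limit $d=r\tau$.*

*Hence the optimality of $\hat v$ and the bounds of Theorem 3.2 hold for absolute limits with $d=r\tau$, under the same assumptions.*

The numerical constants in Theorem 3.2 are not optimized, but the dependence on $\alpha$ is sharp.

**Proposition 3.4.** *There are absolute constants $c,\alpha_0>0$ with the following property. For $\tau=1$ and $0<d\le\alpha\le\alpha_0$, there are two markets in which the process $\lambda$ has the same law, $\Lambda\le1$, and $Z>0$ is the same constant, such that:*

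1. *in the first, some policy with $\bar L(t)\le d$ for all $t$ has $g\ge r+cZ$;*
2. *in the second, every $v\in\mathcal A_V$ has $g(v)\le r+Z/(c\log(1/\alpha))$.*

**Remark 3.5.**

1. The optimal scaling factor in [14] is a function of the current Sharpe ratio. The factor (3.3) is a forecast of a function of the window Sharpe ratio. In a stationary ergodic market, $Z/d\to\mathbb E[\Lambda(0)+\Lambda(0)^2]/\tau$ as $d\to0$.

2. Formula (3.1) shows that an exact TVaR limit always costs growth, unless the Merton portfolio already obeys it.

3. For $\alpha=0.01$, the hypothesis of Theorem 3.2(3) holds if $\Lambda\le0.91$. With a window of ten trading days, this allows annual Sharpe ratios up to about $4.5$.

4. The threshold $z-\sqrt2$ cannot be replaced by a number larger than $z$. With constant coefficients and $\Lambda>z$, the constant fraction $\min\{1,2(1-z/\Lambda)\}$ of the Merton portfolio is in $\mathcal A_V$ for every $d$, while $Z\to0$ as $d\to0$. A similar threshold appears for frozen limits in [2].

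### 3.1. Some explicit examples

**Example 3.6 (A concentrated risk premium).** Take $n=m=1$, $\sigma=1$ and $z\ge2$. Let $\lambda=h/\sqrt\tau$ on the intervals $(k\tau,k\tau+\tau/j]$, and $\lambda=0$ elsewhere. Then $\Lambda\equiv h/\sqrt j$. The frozen VaR limit of [14] reads
$$z\sqrt\tau\,|v|-\tau(v\lambda-\tfrac12v^2)\le d .$$

*The frozen model can overstate growth.* For $h=2z$, the Merton portfolio obeys the frozen limit for every $d$, and has excess growth $\Lambda^2/(2\tau)$. Its true breach probability is $N(-d/\Lambda-\Lambda/2)$, which can be arbitrarily close to $1/2$. For large $j$, Theorem 3.2(3) bounds the excess growth under the exact limit by $2700\,d\Lambda/\tau$. The ratio of the two rates is unbounded as $d\to0$.

*It can also understate growth.* For $h=1$, the frozen limit forces $|v|\le d/\sqrt\tau$, so the excess growth is at most $d/(j\tau)$. If $d\le j^{-1/2}$, policy (3.3) obeys the exact limit and has excess growth at least $d/(32\ell\sqrt j\,\tau)$. The ratio is unbounded as $j\to\infty$.

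With constant coefficients, the frozen problem is solved by a constant policy, and the frozen risk of that policy equals its true risk. It can still be improved, by adding a little trend-following.

**Proposition 3.7.** *Let $n=m=1$, and let $\lambda$ be constant with $0<\lambda\sqrt\tau<z$. If the Merton portfolio is not in $\mathcal A_T$, then no constant policy is optimal in $\mathcal A_T$.*

## 4. Analysis

Sections 4.1 and 4.2 use the hypotheses of Theorem 3.1. Comparing arbitrary plans with the best stationary plan is an idea from stochastic turnpike theory [1]. The estimates in Sections 4.3–4.5 adapt the duality between $H^1$ and BMO martingales [8, 12].

### 4.1. Properties of the constraint sets

Let $\mathcal L$ be the Hilbert space of policies on $[0,\tau]$ with $\mathbb E\int_0^\tau|v|^2ds<\infty$. Let $\mathcal K\subset\mathcal L$ consist of those obeying the limit at time $0$.

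**Lemma 4.1.** *The set $\mathcal K$ is closed and convex. For $v\in\mathcal A$ and $t\ge0$,*
$$\mathbb E\int_t^{t+\tau}|v-\lambda|^2ds\le2d+\tau\,\mathbb E|\lambda(0)|^2.\tag{4.1}$$

*Proof.* For each $s$, the map $v\mapsto-Y^v(s)$ is convex. Hence $L(0)$ and $\bar L(0)$ are convex in $v$, and $\mathcal K$ is convex. If $v_k\to v$ in $\mathcal L$, the Cauchy–Schwarz and Doob inequalities give $\sup_{[0,\tau]}|Y^{v_k}-Y^v|\to0$ in $L^1$. Closedness follows from (2.2).

For $s\ge t$, consider the positive supermartingale
$$D(s)=\exp\Big(\int_t^s(v-\lambda)\cdot dW-\frac12\int_t^s|v-\lambda|^2du\Big).$$
We have
$$-\log D(t+\tau)=L(t)+Y^\lambda(t+\tau)-Y^\lambda(t).$$
The negative part of the left side is integrable, and $\mathbb E_tL(t)\le d$. Therefore
$$\mathbb E[-\log D(t+\tau)]\le d+\tfrac\tau2\mathbb E|\lambda(0)|^2.$$
For a stopping time $T\in[t,t+\tau]$, the supermartingale property and Jensen's inequality give $-\log D(T)\le\mathbb E_T[-\log D(t+\tau)]$. If $T$ localizes the stochastic integral, the left side has mean $\frac12\mathbb E\int_t^T|v-\lambda|^2ds$. Monotone convergence gives (4.1). ∎

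Define the bounded linear map $J:\mathcal H\to\mathcal L$ by $(Jw)(s)=w\circ\theta_s$. By stationarity, $\mathcal C=J^{-1}\mathcal K$. Thus $\mathcal C$ is closed and convex. It contains $0$, and it is bounded by (4.1).

For $u\ge0$, write $v^u(s)=v(u+s)\circ\theta_{-u}$. Stationarity of the market shows that $v^u\in\mathcal A$ whenever $v\in\mathcal A$.

**Lemma 4.2.** *Let $v_k\in\mathcal A$ and $T_k\to\infty$. The sequence*
$$w_k=\frac1{T_k}\int_0^{T_k}v_k(u)\circ\theta_{-u}\,du$$
*is bounded in $\mathcal H$, and all its weak cluster points lie in $\mathcal C$.*

*Proof.* Boundedness follows from (4.1). Each $v_k^u$, restricted to $[0,\tau]$, lies in $\mathcal K$. Hence so does $x_k=T_k^{-1}\int_0^{T_k}v_k^u\,du$. For $s\in[0,\tau]$,
$$x_k(s)-(Jw_k)(s)=\frac1{T_k}\Big(\int_{T_k}^{T_k+s}-\int_0^s\Big)v_k(u)\circ\theta_{s-u}\,du .$$
By (4.1), this difference has norm $O(1/T_k)$ in $\mathcal L$. If a subsequence of $w_k$ converges weakly to $w$, the corresponding $x_k$ converge weakly to $Jw$. A closed convex set is weakly closed, so $Jw\in\mathcal K$. ∎

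### 4.2. Proving optimality

The next lemma turns this averaging into an almost sure statement.

**Lemma 4.3.** *Let $\varphi\in\mathcal H$ be bounded, and put $\varphi(t)=\varphi\circ\theta_t$. For every $v\in\mathcal A$,*
$$G:=\limsup_{t\to\infty}\frac1t\int_0^t\varphi(s)\cdot v(s)\,ds\le\sup_{w\in\mathcal C}\langle\varphi,w\rangle\quad\text{a.s.}$$

*Proof.* For a constant $T>0$, set
$$H_T=\operatorname*{ess\,sup}_{v'\in\mathcal A}\mathbb E_0\int_0^T\varphi(s)\cdot v'(s)\,ds\ \ge0.$$
The class $\mathcal A$ is closed under choosing between two policies on an event in $\mathcal F_0$. The family above is therefore directed upwards, and
$$\frac{\mathbb EH_T}T=\sup_{v'\in\mathcal A}\Big\langle\varphi,\frac1T\int_0^Tv'(u)\circ\theta_{-u}\,du\Big\rangle<\infty.$$
Lemma 4.2 gives
$$\limsup_{T\to\infty}\frac{\mathbb EH_T}T\le\sup_{w\in\mathcal C}\langle\varphi,w\rangle.\tag{4.2}$$

Fix $T$ and $u\ge0$. Let $\xi_k$ be the integral of $\varphi(s)\cdot v(s)$ over $[u+kT,u+(k+1)T]$. Since shifts preserve $\mathcal A$,
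$$\mathbb E_{u+kT}\,\xi_k\le H_T\circ\theta_{u+kT}.$$
By (4.1), the integrals of $|\varphi(s)\cdot v(s)|$ over these intervals have bounded second moments. In particular, they are $o(k)$ a.s.

Let $f$ be the Birkhoff limit of the averages of $H_T\circ\theta_{kT}$, so that $\mathbb Ef=\mathbb EH_T$. By (F2), $G\le f\circ\theta_u/T$ a.s. This holds for each $u\ge0$. Averaging over $u$, with Fubini's theorem and ergodicity of the flow, gives $G\le\mathbb EH_T/T$. Now apply (4.2). ∎

*Proof of Theorem 3.1.* The properties of $\mathcal C$ were shown above. Formula (3.1) follows from Birkhoff's theorem and (F1).

Put $\varphi=\lambda(0)-\hat w$ and $I(t)=\int_0^t|v-\hat v|^2ds$. Then
$$Y^v(t)-Y^{\hat v}(t)=\int_0^t\varphi(s)\cdot(v-\hat v)\,ds-\tfrac12I(t)+\int_0^t(v-\hat v)\cdot dW.\tag{4.3}$$
Split $\varphi=\varphi'+\varphi''$, where $\varphi'=\varphi\mathbf 1_{\{|\varphi|\le K\}}$. The projection satisfies $\langle\varphi,w-\hat w\rangle\le0$ for $w\in\mathcal C$. Lemma 4.3 and Birkhoff's theorem therefore give
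$$\limsup_{t\to\infty}\frac1t\int_0^t\varphi'(s)\cdot(v-\hat v)\,ds\le\sup_{w\in\mathcal C}\langle\varphi',w-\hat w\rangle\le\|\varphi''\|\operatorname{diam}\mathcal C.$$
For the remainder,
$$\int_0^t\varphi''(s)\cdot(v-\hat v)\,ds\le\tfrac18I(t)+2\int_0^t|\varphi''(s)|^2ds.$$
By (F1), the stochastic integral in (4.3) is at most $\frac18I(t)+O(1)$. Hence the left side of (3.2) is at most
$$\|\varphi''\|\operatorname{diam}\mathcal C+2\|\varphi''\|^2.$$
Let $K\to\infty$. ∎

### 4.3. The explicit policy

From now on, stationarity is not assumed. Put
$$\Lambda_k=\Lambda(k\tau),\qquad B_j=\sum_{k<j}\Psi_d(\Lambda_k).$$
We call the intervals $[k\tau,(k+1)\tau]$ *blocks*.

The function $x\mapsto\Psi_d(\sqrt x)$ is increasing and concave and vanishes at $0$, so it is subadditive. Each window is covered by two blocks. For each $u\in[0,\tau)$, each block after the first is covered by two windows starting in $u+\tau\mathbb N_0$. Summing, and averaging over $u$, we obtain
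$$\tfrac12\underline Z\le\liminf_j\frac{B_j}{j\tau}\le\limsup_j\frac{B_j}{j\tau}\le2\overline Z.\tag{4.4}$$

*Proof of Theorem 3.2(1).* On block $k$, write $\beta=\varepsilon+\beta'$, where
$$\beta'(t)=\mathbb E_t[b_k],\qquad b_k=\min\{1-\varepsilon,\ \varepsilon/\Lambda_k\}.$$

*Admissibility.* For a stopping time $S$ in block $k$, Jensen's inequality and optional projection give
$$\mathbb E_S\int_S^{(k+1)\tau}\beta'^2dA\le\mathbb E_S[b_k^2\Lambda_k^2]\le\varepsilon^2.$$
Fix $t$ and let $V=\int_t^{t+\tau}\beta'^2dA$. The window is covered by two blocks, so (F3) applies with $c=2\varepsilon^2$. It yields $\mathbb E_t\exp(V/4\varepsilon^2)\le2$.

Let $\gamma=1/(2\varepsilon)$, and let $\mathcal E$ be the stochastic exponential of $-\gamma\int_t^\cdot\beta\lambda\cdot dW$. Then
$$Y(t)-Y(s)=2\varepsilon\log\mathcal E(s)+\int_t^s\Big(\frac{\gamma+1}2\beta^2-\beta\Big)dA.$$
Since $\gamma+1\le1/\varepsilon$, the integrand is at most $\beta'^2/(2\varepsilon)$. Thus
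$$\bar L(t)\le2\varepsilon\Big(\log\sup\mathcal E+\frac V{4\varepsilon^2}\Big).$$
The maximal inequality for $\mathcal E$ and Markov's inequality give
$$\mathbb P_t[\bar L(t)>4\varepsilon x]\le3e^{-x},\qquad x\ge 0.$$
Hence $\mathrm{VaR}^u_t(\bar L(t))\le4\varepsilon\log(3/u)$. Integrating, $\mathrm{TVaR}_t(\bar L(t))\le4\varepsilon\ell\le d$.

*Growth.* On block $k$, put $\tilde A(t)=\min\{A(t)-A(k\tau),1\}$. The variables
$$\xi_k=\int_{k\tau}^{(k+1)\tau}\beta'\,d\tilde A-b_k\min\{\Lambda_k^2,1\}$$
are bounded martingale differences. Moreover,
$$\int_{k\tau}^{(k+1)\tau}\beta\,dA\ge\varepsilon\Lambda_k^2+b_k\min\{\Lambda_k^2,1\}+\xi_k\ge\tfrac12\Psi_\varepsilon(\Lambda_k)+\xi_k .$$
For the last step, the first two terms sum to $\Psi_\varepsilon(\Lambda_k)$ if $\Lambda_k\le1$, and otherwise $\Psi_\varepsilon(\Lambda_k)\le2\varepsilon\Lambda_k^2$.

Since $\Psi_\varepsilon\ge\Psi_d/(4\ell)$, (F2) and (4.4) give
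$$\liminf_{t\to\infty}\frac1t\int_0^t\beta\,dA\ge\frac{\underline Z}{16\ell}.$$
Finally, $0\le\beta\le1$ and (F1) give $Y(t)\ge(\frac12-\eta)\int_0^t\beta\,dA-O(1)$ for every $\eta>0$. ∎

### 4.4. From risk limits to variance bounds

We begin with two observations.

First, the VaR limits extend to bounded stopping times $T$. Take dyadic stopping times $T_k\downarrow T$. For $B\in\mathcal F_T$, we have $\mathbb P[B\cap\{L(T_k)>d\}]\le\alpha\mathbb P[B]$. Continuity and Fatou's lemma give $\mathbb P_T[L(T)>d]\le\alpha$. The same argument applies to $\bar L$.

Second, suppose $\mathbb P_T[\bar L(T)>x]\le p$ for all bounded stopping times $T$. Then
$$\mathbb P_T[\bar L(T)>kx]\le p^k,\qquad k\in\mathbb N.\tag{4.5}$$
For the induction step, apply the hypothesis at the first time $Y$ reaches $Y(T)-kx-\eta$, and let $\eta\downarrow0$.

When $\Lambda$ is bounded, the density $\exp(-\int_0^t\lambda\cdot dW-\frac12A(t))$ defines a probability $\mathbb Q$ on each $\mathcal F_t$. Under $\mathbb Q$, the process $e^Y$ is a supermartingale for every policy. The implication (4.5) holds under $\mathbb Q$ as well.

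**Lemma 4.4.** *Suppose $\Lambda$ is bounded. Let $T\le U$ be bounded stopping times with $A(U)-A(T)\le s^2$, where $s$ is a constant. For $B\in\mathcal F_U$,*
$$N\big(N^{-1}(\mathbb P_T[B])-s\big)\le\mathbb Q_T[B]\le N\big(N^{-1}(\mathbb P_T[B])+s\big).$$

*Proof.* Adjoin an independent standard normal variable $\xi$, and set
$$G=\int_T^U\lambda\cdot dW+\xi\sqrt{s^2-A(U)+A(T)}.$$
Optional sampling of the complex exponential martingale gives $\mathbb E_Te^{iuG}=e^{-u^2s^2/2}$. Thus $G$ is conditionally centered normal with variance $s^2$. Also,
$$\mathbb Q_T[B]=\mathbb E_T[e^{-G-s^2/2}\mathbf 1_B].$$
Among events of given conditional probability, the two tails of $G$ extremize this expression. They give the stated bounds. ∎

The next step is a self-improvement argument, similar in spirit to the John–Strömberg characterization of BMO [18].

**Lemma 4.5.** *Suppose $\Lambda\le\Lambda_{\max}\le z-\sqrt2$ for a constant $\Lambda_{\max}$, and put $p=N(\Lambda_{\max}-z)^{1/2}$. For $v\in\mathcal A_V$, every bounded stopping time $T$ and $k\in\mathbb N$,*
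$$\mathbb Q_T[\bar L(T)>15kd]\le p^k.$$

*Proof.* We have $p\le N(-\sqrt2)^{1/2}<0.2805$, so
$$\kappa:=\frac1{1-p}\Big(p+\frac p{1-p}\Big)<\frac{14}{15}.$$
Call $x>0$ *good* if $\mathbb Q_T[\bar L(T)>x]\le p$ for all bounded stopping times $T$. By (4.5), it suffices to show that $15d$ is good.

Fix $T$ and $y>d$. The event $B=\{L(T)>d\}$ has $\mathbb Q_T[B]\le p^2$, by Lemma 4.4. Let $E$ be the event that $Y$ reaches $Y(T)-y$ in $[T,T+\tau]$. Let $H$ be the first such time, with $H=T+\tau$ off $E$. Put
$$\pi=\mathbb Q_H[B],\qquad\Delta=Y(T+\tau)-Y(H).$$
Then $\mathbb E_H^{\mathbb Q}e^\Delta\le1$ and $\Delta\ge-\bar L(H)$. On $E\setminus B$ we have $\Delta\ge y-d$.

Suppose $E\cap\{\pi\le p\}$ has positive probability. On this event,
$$(1-p)e^{y-d}\le1.\tag{4.6}$$
If $x$ is good, then $\mathbb E_H^{\mathbb Q}\Delta\le0$ and (4.5) also give, on the same event,
$$(1-p)(y-d)\le\mathbb E_H^{\mathbb Q}[\bar L(H)\mathbf 1_B]\le x\sum_{k\ge0}\min\{p,p^k\}=(1-p)\kappa x.\tag{4.7}$$

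Consequently, if $y$ violates (4.6) or (4.7), then $\pi>p$ a.s. on $E$. In that case $p\,\mathbb Q_T[E]\le\mathbb Q_T[B]\le p^2$ for every $T$, so $y$ is good.

By (4.6), good numbers exist. By (4.7), their infimum $x_0$ satisfies $x_0\le d+\kappa x_0$. Hence $x_0<15d$. ∎

Call a pair of bounded stopping times $(T,U)$ *short* if $T\le U\le T+\tau$ and $A(U)-A(T)\le1$. We claim that every short pair satisfies
$$\mathbb P_T\Big[Y(T)-\min_{[T,U]}Y>b\Big]\le\frac14,\tag{4.8}$$
with $b=2d$ in part (2) of Theorem 3.2 and $b=45d$ in part (3).

In part (2), this follows from (4.5) and $\alpha<\frac12$. In part (3), Lemma 4.5 bounds the $\mathbb Q_T$-probability of the event by $p^3<N(-2)$. Lemma 4.4 then bounds its $\mathbb P_T$-probability by $N(-1)<\frac14$.

**Lemma 4.6.** *If (4.8) holds for every short pair, then every short pair satisfies*
$$\mathbb E_T\int_T^U|v|^2ds\le100\,b^2.$$

*Proof.* By decreasing $U$ and using monotone convergence, we may assume the integral is bounded. Put
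$$V=\mathbb E_T\int_T^U|v|^2ds,\qquad G=\mathbb E_T\int_T^U|v||\lambda|\,ds\le\sqrt V.$$
Let $S_0=T$. Given $S_i$, define the drawdown
$$D_i(t)=\max_{[S_i,t]}Y-Y(t).$$
Let $S_{i+1}$ be the first time $D_i$ reaches $2b$, capped at $U$. By continuity, $S_i=U$ eventually. Write $q_i=\mathbb P_T[S_i<U]$, and let $G_i$ be the contribution of $[S_i,S_{i+1}]$ to $G$. Set
$$M_i=\max_{[S_i,S_{i+1}]}Y-Y(S_i)\le2b+Y(S_{i+1})-Y(S_i).$$

Suppose $S_{i+1}<U$, and let $k=\lfloor M_i/b\rfloor$. After first reaching $Y(S_i)+kb$, the process $Y$ falls by more than $b$ before $U$. Apply (4.8) at the first visit to each of the levels $Y(S_i)+kb$, $k\ge0$, and sum. This gives
$$q_{i+1}\le\frac14\mathbb E_T\big[\mathbf 1_{\{S_i<U\}}(1+M_i/b)\big]\le\frac34q_i+\frac{G_i}{4b}.$$
Therefore $\sum_iq_i\le4+G/b$.

The running maximum increases only when $D_i=0$, so Itô's formula gives
$$\int_{S_i}^{S_{i+1}}|v|^2ds=D_i(S_{i+1})^2+2\int_{S_i}^{S_{i+1}}D_i\,dY.$$
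Here $0\le D_i\le2b$, and the drift of $Y$ is at most $|v||\lambda|$. Taking expectations and summing,
$$V\le4b^2\sum_iq_i+4bG\le16b^2+8b\sqrt V.$$
Thus $\sqrt V\le(4+\sqrt{32})b<10b$. ∎

### 4.5. The upper bound on growth

Put $D=10b$. The following is a version of Fefferman's inequality that keeps the quadratic cost of risk.

**Lemma 4.7.** *Assume (4.8) for all short pairs. For a short pair $(T,U)$, put $s=\sqrt{A(U)-A(T)}$. Then*
$$\mathbb E_T[Y(U)-Y(T)]\le\tfrac32\,\mathbb E_T\min\{s^2,Ds\}.$$

*Proof.* Consider the continuous increasing process
$$R(t)=\big(\sqrt{A(t)-A(T)}/D-1\big)^+.$$
Completing the square gives
$$v\cdot\lambda-\tfrac12|v|^2\le\frac{|\lambda|^2}{2(1+R)}+\tfrac12R|v|^2.$$
The first term on the right integrates to $s^2/2$ if $s\le D$, and to $Ds-D^2/2$ otherwise. For the second, Fubini's theorem, optional projection and Lemma 4.6 give
$$\mathbb E_T\int_T^UR|v|^2dt=\mathbb E_T\int_T^U\Big(\int_t^U|v|^2du\Big)dR(t)\le D^2\,\mathbb E_TR(U)=D\,\mathbb E_T(s-D)^+.$$
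The stochastic integral in $Y$ has conditional mean zero, again by Lemma 4.6. Adding the two bounds proves the claim. ∎

*Proof of Theorem 3.2(2) and (3).* Let $T_0=0$. Let $T_{i+1}$ be the earlier of the next multiple of $\tau$ and the first time $A-A(T_i)$ reaches $1$. The pairs $(T_i,T_{i+1})$ are short, and at most $j+A(j\tau)$ of them cover $[0,j\tau]$.

Put $s_i^2=A(T_{i+1})-A(T_i)$. Within block $k$, all but the last $s_i$ equal $1$. Hence
$$\sum_{i\text{ in block }k}\min\{s_i^2,Ds_i\}\le\min\{\Lambda_k^2,\ D(\Lambda_k^2+\Lambda_k)\}\le\frac Dd\Psi_d(\Lambda_k).$$

By Lemma 4.6, (F3) and Doob's inequality, the oscillations of $Y$ over $[T_i,T_{i+1}]$ have bounded second moments. In particular, they are $o(i)$ a.s. Apply (F2) to the variables
$$Y(T_{i+1})-Y(T_i)-\tfrac32\min\{s_i^2,Ds_i\},$$
after subtracting their conditional means, which are nonpositive by Lemma 4.7. We obtain, a.s.,
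$$\sup_{(j-1)\tau\le t\le j\tau}Y(t)\le\frac{3D}{2d}B_j+o\big(j+A(j\tau)\big).$$
Since $A(j\tau)\le B_j/\min(d,1)$, the error is $o(j)$ on $\{\overline Z<\infty\}$. By (4.4),
$$\limsup_{t\to\infty}\frac{Y(t)}t\le\frac{3D}d\,\overline Z.$$
The values $D=20d$ and $D=450d$ give the two constants. ∎

### 4.6. The absolute constraints

*Proof of Theorem 3.3.* The first assertion is immediate from Definition 2.2.

For the converse, let $\rho_t$ be the risk measure in use. For $\xi>0$, put $c_t(\xi)=\exp(-\rho_t(-\log\xi))$. This is a quantile of $\xi$ for VaR, and a geometric mean of quantiles for TVaR. For a constant $y>0$, the function $x\mapsto\log(e^x+y)$ is increasing and convex. Therefore, in both cases,
$$c_t(\xi+y)\ge c_t(\xi)+y.$$

Take $\xi=X(t+\tau)$ for the terminal loss, and $\xi=\min_{s\in[t,t+\tau]}e^{r(t+\tau-s)}X(s)$ for the running loss. The absolute limit reads $c_t(\xi)\ge X(t)-a$. The relative limit $d=r\tau$ reads $c_t(\xi)\ge X(t)$.

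Let $X$ obey the absolute limit, and add a bond holding:
$$\tilde X(t)=X(t)+y_0e^{rt},\qquad y_0=\frac a{e^{r\tau}-1}.$$
This is the wealth of the policy $vX/\tilde X$, and its variable $\tilde\xi$ equals $\xi+y_0e^{r(t+\tau)}$. Hence
$$c_t(\tilde\xi)\ge X(t)-a+y_0e^{rt}+ae^{rt}\ge\tilde X(t).$$
So $\tilde X\ge X$ obeys the relative limit $d=r\tau$. ∎

## Appendix A. Some technical results

*Proof of Proposition 3.4.* Below, $c_i$ and $C_i$ are positive absolute constants, and $\alpha_0$ is sufficiently small.

Take $n=m=1$, $\sigma=1$ and $\eta=\log(1+d)$. For $\iota\in\{-1,1\}$, let $T_k$ be the first time $t\in[k,k+1]$ with
$$\iota\,(W(t)-W(k))+\tfrac12(t-k)=\eta,$$
or $k+1$ if there is none. Put $\lambda=1$ on $(k,T_k]$ and $\lambda=0$ on $(T_k,k+1]$. By symmetry, the law of $\lambda$ does not depend on $\iota$. The blocks are i.i.d., so $Z$ exists and is constant. Also $\Lambda\le1$.

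On $(0,1)$, the variable $T_0=\Lambda_0^2$ has density
$$\eta(2\pi t^3)^{-1/2}\exp\big(-(\eta-t/2)^2/2t\big).$$
Integrating $\sqrt t$ over $[\eta^2,1]$ gives $\mathbb E\Lambda_0\ge c_1d\log(1/d)$. For $s\le1$ we have $d(s-d)\le\Psi_d(s)\le2ds$. By (4.4),
$$c_2d^2\log(1/d)\le Z\le4d\,\mathbb E\Lambda_0.\tag{A.1}$$

*The first market, $\iota=-1$.* On $[0,T_0]$, the process $R=d+W$ is nonnegative. Let $R^*$ be its running maximum. Use $v=d/(2R^*)\le\frac12$ until $T_0$, and $v=0$ for the rest of the block. Repeat this in every block. The Azéma–Yor identity [3] reads
$$\int_0^tv\,dW=\frac d2\Big(\log\frac{R^*(t)}d+\frac{R(t)}{R^*(t)}-1\Big),\qquad t\le T_0.$$
This process never falls by more than $d/2$, and the drift of $Y$ is nonnegative. Hence $\bar L(t)\le d$ for all $t$.

Itô's formula for $R^2/R^*$ gives
$$\mathbb E\int_0^{T_0}\frac{dt}{R^*(t)}\ge\mathbb ER^*(T_0)-2d.$$
Since $\sup_{[0,T_0]}|W|\le R^*(T_0)$, the Burkholder–Davis–Gundy inequality gives $\mathbb ER^*(T_0)\ge c_3\mathbb E\Lambda_0$. By the law of large numbers and (A.1),
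$$g(v)-r=\mathbb E\int_0^{T_0}(v-\tfrac12v^2)\,dt\ge\tfrac38d\,(c_3\mathbb E\Lambda_0-2d)\ge c_4Z.$$

*The second market, $\iota=1$.* Given $\mathcal F_k$, the density of $\mathbb P$ with respect to $\mathbb Q$ over block $k$ is
$$K=\exp\big(W(T_k)-W(k)+\tfrac12(T_k-k)\big)\le1+d.$$
Thus $G=1+d-K$ lies in $[0,2]$ and has $\mathbb E_k^{\mathbb Q}G=d$.

Let $v\in\mathcal A_V$ and $\xi=e^{Y(k+1)-Y(k)}$. Since $\mathbb E_k^{\mathbb Q}\xi\le1$ and $1-\xi\le\bar L(k)$,
$$\mathbb E_k\xi-1=\mathbb E_k^{\mathbb Q}[(\xi-1)(1+d-G)]\le\mathbb E_k^{\mathbb Q}[\bar L(k)G].$$
Apply Lemma 4.5 with $p=N(1-z)^{1/2}$. For every $j\in\mathbb N$, the last expression is at most
$$15jd^2+2\,\mathbb E_k^{\mathbb Q}(\bar L(k)-15jd)^+\le15jd^2+\frac{30d\,p^j}{1-p}.$$
Choose $j=\lceil\log d/\log p\rceil$. Gaussian tail estimates give $\log(1/p)\ge c_5\log(1/\alpha)$. As $d\le\alpha$, we obtain
$$\mathbb E_k\xi\le1+\Gamma,\qquad\Gamma=C_1\frac{d^2\log(1/d)}{\log(1/\alpha)}.$$
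So $e^{Y(k)}(1+\Gamma)^{-k}$ is a positive supermartingale, and $g(v)\le r+\Gamma$ a.s. Now use (A.1). ∎

*Proof of Proposition 3.7.* The admissible constants form a closed interval that contains a neighborhood of $0$ but not $\lambda$. The best of them is therefore some $v_0\in(0,\lambda)$.

For small $h,\eta,\varepsilon>0$, consider
$$v(s)=v_0+\varepsilon(u(s)+\eta),\qquad u(s)=\mathbf 1_{\{s\ge h\}}\operatorname{sgn}(W(s)-W(s-h)).$$
The time averages of $u$ and $u^2$ are $0$ and $1$. Hence
$$g(v)-g(v_0)=\varepsilon\eta(\lambda-v_0)-\tfrac12\varepsilon^2(1+\eta^2),$$
which is positive for small $\varepsilon$. It remains to choose the parameters so that $v\in\mathcal A_T$.

Fix $t$. Then $L(t)=L_0-\varepsilon L_1+O(\varepsilon^2)$, with a deterministic bound on the error. Here $L_0$ is the Gaussian loss of $v_0$, and
$$L_1=\int_t^{t+\tau}(u+\eta)\big((\lambda-v_0)\,ds+dW\big).$$
Let $c=\mathrm{VaR}_t(L_0)$ and
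$$B=\{L_0>c\}=\{W(t+\tau)-W(t)<-z\sqrt\tau\}.$$
Use this $c$ in (2.1), together with
$$(x+y)^+\le x^++y\mathbf 1_{\{x>0\}}+|y|\mathbf 1_{\{|x|\le|y|\}}.$$
Since $\mathbb E_tL_1^2$ is bounded and $L_0$ has a bounded conditional density, we obtain
$$\mathrm{TVaR}_t(L(t))\le d-\frac\varepsilon\alpha\mathbb E_t[L_1\mathbf 1_B]+o(\varepsilon),\tag{A.2}$$
uniformly in $t$ and $\omega$.

For $\vartheta>0$, define
$$F_\vartheta(x)=(\lambda-v_0)N(y)-\frac{N'(y)}{\sqrt\vartheta},\qquad y=\frac{-z\sqrt\tau-x}{\sqrt\vartheta}.$$
The martingale representation of $\mathbb P_s[B]$ gives
$$\mathbb E_t[L_1\mathbf 1_B]=\int_t^{t+\tau}\mathbb E_t[(u(s)+\eta)\chi(s)]\,ds,\qquad\chi(s)=F_{t+\tau-s}(W(s)-W(t)).$$
We have $\mathbb E_t|\chi(s)|\le\lambda+\tau^{-1/2}$. Thus the term in $\eta$ contributes $O(\eta)$, and the interval $[t,t+h]$ contributes $O(h)$.

For $s\ge t+h$, condition on $\xi=W(s)-W(s-h)$. The heat semigroup property gives
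$$\mathbb E_t[u(s)\chi(s)]=\mathbb E[\operatorname{sgn}(\xi)F_{\tau-h}(\xi)]=F_\tau'(0)\sqrt{2h/\pi}+O(h),$$
where
$$F'_\tau(0)=\frac{N'(z)}\tau\big(z-(\lambda-v_0)\sqrt\tau\big)>0.$$
Choose $h$ small and then $\eta$ small. Then $\mathbb E_t[L_1\mathbf 1_B]$ is bounded below by a positive constant. By (A.2), $v\in\mathcal A_T$ for all small $\varepsilon$. ∎
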